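# Random access to LZ78 files without changing the format

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta, Levi, Ron and Rubinfeld proved that the output of LZ78 does not support fast random access, and obtained such access by introducing new kinds of codewords. We ask whether it suffices to change the encoder. The output must remain a list of ordinary codewords, possibly with repeated phrases, that the standard decoder expands to the input. We consider binary strings of length $n$ and measure size in codewords.

An offline encoder can be $(1+\epsilon)$-competitive with LZ78 and support access in worst-case time $O(\log n+1/\epsilon^2)$. In the online setting, where every prefix of the file must support access, there is a sharp threshold at competitive ratio $2$. Given a bound $n$ on the input length, a deterministic $2$-competitive online encoder supports access in time $O(\log^2 n)$. For every constant ratio below $2$, access to the output of an online encoder requires, on some inputs, reading a constant fraction of the file. Below $2$, even an encoder that sees the whole input cannot always make every prefix accessible with $n^{o(1)}$ queries.

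## 1 Introduction

A compression format is much harder to replace than a compression program. A new encoder can be adopted by one user, whereas a new format must be adopted by everyone who opens the files. It is therefore useful to know which features can be added on the encoder's side alone.

We study this question for random access to strings compressed by LZ78 [16]. Dutta, Levi, Ron and Rubinfeld [7] showed that recovering one symbol from the $m$ codewords output by LZ78 may require $\Omega(m)$ queries. They then gave a randomized online scheme that is $(1+\epsilon)$-competitive with LZ78 and has expected access time $O(\log n+1/\epsilon^2)$. Its output contains positions, depths and extra pointers, so an LZ78 decoder cannot read it.

Their lower bound, however, concerns only the file produced by the greedy parsing rule. The decoder never checks that this rule was followed, and a string usually has many other files that decode to it. Can the encoder always choose one that is nearly as short as the greedy file and also supports fast access? We call a scheme that outputs only such ordinary files *compatible*. It has no room for an index, since every codeword contributes symbols to the decoded string.

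### 1.1 Our Results

All results are for binary strings, with size measured in codewords.

We first give a deterministic compatible scheme that is online and $2$-competitive (Theorem 1). As in [7], it is given an upper bound $n$ on the input length. Any symbol encoded by any prefix of its output can be recovered from that prefix in time $O(\log^2 n)$.

We then give a deterministic compatible scheme that is offline and $(1+\epsilon)$-competitive, for any $0<\epsilon\le1$ (Theorem 2). Its worst-case access time is $O(\log n+1/\epsilon^2)$, the bound that [7] attains in expectation with a new format. If $O(1)$ words are retained after the first access, later accesses take time $O(\log\log n+1/\epsilon^2)$. For constant $\epsilon$ this is optimal in any format [6].

Our main result is that the ratio $2$ cannot be improved online. For every constant $\delta>0$, a compatible online scheme with ratio $2-\delta$ needs $\Omega(m)$ queries on some strings of length $\Theta(m^2)$ (Theorem 3). This holds even if the encoder is randomized and may hold back all but a constant fraction of the input it has received. If the encoder sees the entire input in advance, but all prefixes of the file must still be accessible, then $m^{\Omega(1)}$ queries are needed (Theorem 4).

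Thus polylogarithmic access time can be combined with any two of compatibility, online operation and ratio $1+\epsilon$, but not with all three.

| | Compatible | Online | Ratio | Access time |
|---|---|---|---|---|
| [7] | no | yes | $1+\epsilon$ | $O(\log n+1/\epsilon^2)$ expected |
| Theorem 2 | yes | no | $1+\epsilon$ | $O(\log n+1/\epsilon^2)$ |
| Theorem 1 | yes | yes | $2$ | $O(\log^2 n)$ |
| Theorem 3 | yes | yes | $2-\delta$ | $\Omega(m)$ |

Finally, an offline compatible scheme with ratio $1+\epsilon$ needs $\Omega(\min\{1/\epsilon,m\}/\log m)$ queries (Theorem 5). We do not close the gap between $1/\epsilon$ and $1/\epsilon^2$. The constants in our access times are very large, and we make no claim of practicality.

### 1.2 Techniques

If a phrase occurs several times in a file, a codeword that extends it may point to any of the copies, and this choice carries information. The difficulty is to create such choices without damaging the dictionary. LZ78 is sensitive to small changes: one extra input symbol can increase the number of phrases by a polynomial factor [10].

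We keep all the greedy phrase boundaries and, from some point on, detach the last two symbols of every phrase. The shortened phrases still extend one another. The detached pairs point to copies of one-symbol phrases, and their pointers hold the index. An offline encoder does this only for the last $O(\epsilon m)$ phrases. An online encoder does it almost from the start, and so pays a factor of $2$.

For the lower bound we use strings whose LZ78 trie consists of $k$ long paths. We show that a file which deviates from the greedy parse on a path can never catch up. At the end of the string it spends two codewords on almost every phrase of that path. On the other hand, while the input interleaves two paths on which the file has not deviated, the codewords are forced and access is hard. The input tests every pair of paths in this way. The encoder must then deviate on all paths but one, and the ratio tends to $2$ as $k$ grows.

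### 1.3 Related Work

Hiding data in a backward-compatible Lempel-Ziv file is a known idea. Lonardi and Szpankowski [12] and Atallah and Lonardi [1] use the choice among equivalent LZ77 pointers for error correction and authentication. Closest to our constructions, Wu, Lonardi and Szpankowski [15] embed error-correcting bits in LZW files by shortening phrases. We use both devices. To our knowledge, these works do not consider reading the hidden data in sublinear time, and [15] gives no competitive ratio that holds for every input.

Fast random access is known for LZ78 with auxiliary structures [13], for grammars [4, 8], and for LZ-End [5]. All of these results use representations of their own. Height-bounded variants of LZ77 [2, 11] choose the parse so as to help access, but locate phrases with a separate structure. Seekable formats used in practice compress chunks independently. For LZ78 this is not competitive, since cutting $0^n$ into $r$ equal chunks multiplies the number of codewords by $\Theta(\sqrt r)$.

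De and Kempa [6, Theorem 5.41] proved that in the cell-probe model, any structure of size $m\log^{O(1)}n$ needs time $\Omega(\log\log n)$ for random access. Our lower bounds are much larger because they use the format. In contrast to the lower bound of [7], they allow arbitrary parses and arbitrary choices of pointers.

## 2 Preliminaries

**Legal files.** A *legal file* is a list $C[1],\dots,C[M]$ of codewords $C[j]=(i,b)$ with $0\le i<j$ and $b\in\{0,1\}$. The decoder lets $P_0$ be the empty string, sets $P_j=P_ib$, and outputs $P_1\cdots P_M$. The strings $P_j$ are the *phrases*, and they need not be distinct. We write $E_j=|P_1\cdots P_j|$.

We regard $i$ as the *parent* of $j$ in a tree with root $0$. The depth of $j$ is $|P_j|$, and the phrases of its ancestors are the prefixes of $P_j$. If $E_{j-1}<\ell\le E_j$, then the $\ell$-th decoded symbol is the one stored in the ancestor of $j$ at depth $\ell-E_{j-1}$.

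**The greedy parse.** LZ78 repeatedly takes the shortest nonempty prefix of the remaining input that is not yet a phrase. To distinguish the resulting pieces from the phrases of other files, we call them *blocks*. Their number is $m$. Removing the last symbol of a block gives an earlier block or the empty string. The blocks are distinct, except that the last may repeat an earlier one. A string of length $n$ has $m\le n\le m^2$.

**Definition 1 (Compatible schemes).** A *compatible scheme* consists of an encoder and a reader. On input $x$, the encoder outputs a legal file that decodes to $x$. It is *$\alpha$-competitive* if the file has at most $\alpha m$ codewords for every $x$, with high probability if the encoder is randomized. The reader is given a position $\ell$, the number of codewords in a file, and query access to these codewords. It *handles* the file if, for every $\ell$, it returns the $\ell$-th decoded symbol with probability at least $2/3$.

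**Definition 2 (Online schemes).** For a positive integer $\Lambda$, an encoder is *$\Lambda$-delayed* if, after receiving any $t$ symbols, it has irrevocably output codewords for at least $\lfloor t/\Lambda\rfloor$ of them. A scheme is *online* if its encoder is $\Lambda$-delayed for a constant $\Lambda$ and its reader handles every prefix of the output, with high probability if the encoder is randomized.

An encoder that outputs each block as soon as it is complete is $2$-delayed, because the pending input equals an earlier block. Our online encoder is of this kind. Allowing larger $\Lambda$ only strengthens the lower bound.

**Word RAM model.** As in [7], a codeword occupies one word of $\Theta(\log n)$ bits. Our readers are deterministic and know the word size and the parameter of the scheme ($n$ or $\epsilon$). The lower bounds count only queries, and the reader may know all parameters of the construction.

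## 3 An Online Scheme

We first show how to store a constant number of extra bits per codeword. We then show that three bits per codeword suffice for random access.

### 3.1 Splitting Blocks

Write a block of length at least two as $ucd$, where $c$ and $d$ are symbols. We call $u$ its *stem* and $cd$ its *tag*. A *two-way split* outputs the phrases $u,cd$, and a *three-way split* outputs $u,c,d$. An empty stem is omitted.

The *splitting rule with pool size $K$* keeps a *pool* of codeword indices for each symbol. Both pools are initially empty.

- A block of length one is output as it is.
- If the pool of $c$ has fewer than $K$ members, the block $ucd$ is split three ways, and the index of the new phrase $c$ joins that pool.
- Otherwise the block is split two ways. Its tag may point to any member of the pool of $c$.

At most $2K$ blocks are split three ways. To see that the file is legal, it remains to find parents for the stems.

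**Claim 1.** *Suppose that some initial blocks are output whole, and every later block of length at least two is split. Then every nonempty stem is an earlier phrase, or the empty string, followed by one symbol.*

**Proof:** This is clear for a block $w$ of length three. If $|w|\ge4$, let $w'$ be the earlier block obtained by removing the last symbol of $w$. The stem of $w$ extends the stem of $w'$ by one symbol. If $w'$ was split, its stem was output. If $w'$ was output whole, its stem is a still earlier block, which was also output whole. ∎

The reader does not know where the pools are. We therefore store information only in the relative order of pointers.

**Claim 2.** *There are constants $K_0$ and $G\ge 2K_0$ with the following property. Any $G$ consecutive codewords produced by the rule with pool size $K_0$ can carry any message of $3G$ bits, through the pointers of their phrases of length two. The encoder must know the message when this group of codewords begins, and needs no lookahead. Given the location of the group, the reader recovers the message in constant time.*

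**Proof:** Choose $K_0\ge72$ with $(K_0-1)!\ge2^{33K_0}$, and let $G=11K_0$. Identify each message with a different cyclic order on $\{1,\dots,K_0\}$. Number the members of each pool by increasing index.

A *$c$-pair* is a phrase of length two that starts with $c$. It is *free* if the pool of $c$ is full when it is output. For each $c$, the successive free $c$-pairs of the group point to the members of that pool, going around the cyclic order of the message. A pair that is not free is the stem of a block of length four. There are at most $17$ such pairs, and they use the parents given by Claim 1.

At most $6K_0$ codewords of the group come from three-way splits, and at most three come from blocks of length one. Each of the others is a tag or is immediately followed by one. The group therefore contains at least $(5K_0-4)/2\ge2(K_0+17)$ pairs.

The reader identifies the pairs by inspecting each codeword and its parent, and chooses a symbol $c$ with the most $c$-pairs. At least $K_0$ of these are free, and the free ones come last. The last $K_0$ of them thus point once to each pool member. Ranking these pointers gives the cyclic order. ∎

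### 3.2 Compression and Random Access Algorithms

**The labels.** Let $s=2\lceil\log(n+1)\rceil$. A node whose depth is $ts$, for an integer $t\ge0$, is an *anchor of level $t$*. We link the anchors by the transitive-closure spanner of [7, Claim 1]. Put $\lambda=\lfloor\log n\rfloor$ and
$$\phi(t)=\max\{t-2^{\,t\bmod\lambda}\lambda,\;0\}.$$
For $0\le t'<t<n$, the edges $t\to t-1$ and $t\to\phi(t)$ give a path of length $O(\log n)$ from $t$ to $t'$. To follow it, step down until the residue modulo $\lambda$ is $\lambda-1$, and then take the long edge whenever it does not pass $t'$.

Consider codeword $j$. Write its depth as $(t-1)s+r$ and its index as $j=is+r'$, where $1\le r,r'\le s$. Its *label* consists of three bits:

1. whether $r=s$, that is, whether $j$ is an anchor;
2. bit $r$ of the $s$-bit record consisting of $t$ and the index of the ancestor of $j$ that is an anchor of level $\phi(t)$;
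3. bit $r'$ of the $s$-bit representation of $E_{is}$.

The ancestor in item 2 exists because $\phi(t)\le t-1$. The label depends only on $C[1],\dots,C[j]$. The second bits of the $s$ nodes on the path ending at a non-root anchor spell its level and its long edge. The third bits of codewords $is+1,\dots,is+s$ spell $E_{is}$.

**The compression algorithm.** The encoder outputs the first $G$ blocks whole, and then applies the splitting rule with pool size $K_0$. It divides the output into consecutive groups of $G$ codewords. By Claim 2, each group after the first can carry the labels of the preceding group, which are known when it begins.

**The random access algorithm.** In any prefix of the file, the labels of all but the last $2G$ codewords can be read in constant time each. Indices decrease along parent pointers, so from any codeword at most $2G$ steps lead to a labelled node or the root. All further ancestors are then labelled.

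To find the depth of a node, walk up to a labelled anchor or the root, and in the former case read the anchor's record. This takes time $O(s)$.

To find the ancestor at depth $d$, walk up until reaching that depth or a labelled anchor. From an anchor, follow the spanner to level $\lceil d/s\rceil$, and finish with fewer than $s$ parent steps. Each spanner edge costs $O(s)$, so the total is $O(s\log n)$.

Given $\ell$, the reader uses binary search to find the largest $i$ for which $E_{is}$ is readable and $E_{is}<\ell$. The value $E_0=0$ is always known. The phrase containing position $\ell$ is among the next $2s+2G$ codewords. The reader finds it by adding up their depths, and then finds the required ancestor.

**Theorem 1.** *There is a deterministic compatible scheme for binary strings of length at most a given $n$ that outputs each block as soon as it is complete. It uses at most $2t$ codewords for the first $t$ blocks, for every $t$. Its reader recovers any symbol encoded by any prefix of the file in time $O(\log^2n)$.*

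**Proof:** The file is legal by Claim 1. For $t\le G$ it has $t$ codewords, and for $t>G$ it has at most $G+2(t-G)+2K_0\le2t$. The binary search, the $O(s)$ depth computations and the ancestor search each take total time $O(\log^2n)$. ∎

**Recovering a substring.** The method of [7] applies to every legal file. Locate the last requested symbol and read backwards along parent pointers, moving to the preceding phrase of the file whenever the root is reached. Both here and in the next section, this adds time linear in the length of the substring.

## 4 An Offline Scheme

**The high-level idea.** An offline encoder can postpone splitting until the last $O(\epsilon m)$ blocks and store there an index for the whole file. To make access fast we use larger pools, so that one tag holds a constant fraction of a word. The reader translates pointers into values with a hash function, whose description is stored by means of Claim 2.

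**Claim 3.** *There are constants $c_1,m_0$ such that the following holds whenever $m\ge m_0$ and $\sqrt m\le L\le m/c_1$. Any array of $L$ words can be stored in a legal file for $x$ that has between $m$ and $m+c_1L$ codewords. The phrases do not depend on the contents of the array, and neither do the pointers, except those of phrases of length two. After an initialization that takes time $O(\log n)$ and retains $O(1)$ words, any entry can be read in constant time.*

**Proof:** Let $Q=2^{\lfloor(\log L)/10\rfloor}$ and $K=16Q^2$. Since $\log Q=\Theta(\log n)$, a word consists of $O(1)$ digits in base $Q$. The array thus has $L'=\Theta(L)$ digits.

The last $H=O(\log n)$ blocks form the *header zone*, where $H$ is chosen below. The $2L'$ blocks before them form the *data zone*. Earlier blocks are output whole. We apply the splitting rule with pool size $K$ in the data zone, and with fresh pools of size $K_0$ in the header zone. For $c_1$ large enough the zones fit, and the number of codewords satisfies
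$$m\le M\le m+2L'+H+2K+2K_0\le m+c_1L.$$

*Storing a digit.* Take a prime $p$ with $M<p\le2M$, and let
$$f(i)=((\alpha i+\beta)\bmod p)\bmod Q.$$
For uniform $\alpha,\beta\in\mathbb Z_p$, the values of $f$ on distinct indices are pairwise independent, and each digit has probability at least $1/(2Q)$. Fix a digit and a full pool of the data zone. The number of pool members mapped to this digit has mean at least $8Q$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $1/(8Q)$.

A union bound over the $2Q$ choices shows that for some $\alpha,\beta$, every full pool is mapped onto all the digits. The encoder finds such a pair by exhaustive search. The tag of any two-way split in the data zone can now store any digit, as the value of $f$ on its pointer.

*Addressing.* Call a block of the data zone *regular* if it is split two ways and has a nonempty stem. At most $2K+6$ blocks are not regular, so the regular blocks form at most $2K+7$ runs. Cut each run into *pages* of $B=\lceil\sqrt{L'}\rceil$ blocks, ignoring the remainder. The number of pages is at least
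$$2L'/B-(2K+7)=(2-o(1))B.$$
Within a page, the tags are every second codeword. Store the array in at most $B$ pages. Store the starting indices of these pages as a table in $O(1)$ further pages.

The header consists of $p,\alpha,\beta,Q,B$ and the starting indices of the table's pages. These are $O(1)$ words. For a suitable multiple $H$ of $G$, determined by the word size, Claim 2 stores them in the last $H$ codewords. The initialization reads them. An array entry is then obtained from $O(1)$ digits of the table and $O(1)$ digits of the data. ∎

**The index.** Fix an integer $s\ge2$. Following a rule noted in [7], call a node *sampled* if its depth is a positive multiple of $s$ and it has a descendant at distance $s$.

Charge each sampled node to itself and the next $s-1$ nodes on a downward path. These sets are disjoint, so at most $M/s$ nodes are sampled. From any node, fewer than $2s$ parent steps lead to a sampled node or the root. The sampled nodes and the root form a tree, in which the parent of a node is its ancestor $s$ levels up.

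The index consists of three static structures, each of size linear in the number of items it holds.

1. A predecessor structure on the values $E_{is}$, with query time $O(\log\log n)$ [14].
2. A dictionary that maps each sampled node to its depth and its vertex in the sampled tree, with constant query time [9].
3. A level-ancestor structure on the sampled tree, with constant query time [3].

The index occupies $O(1+M/s)$ words. It does not depend on the pointers of phrases of length two. It can therefore be computed first and then stored, by Claim 3, in the very file it describes.

**Theorem 2.** *For every $0<\epsilon\le1$ there is a deterministic $(1+\epsilon)$-competitive compatible scheme for binary strings, with an offline polynomial-time encoder and worst-case access time $O(\log n+1/\epsilon^2)$. If the reader retains $O(1)$ words, every access after the first takes time $O(\log\log n+1/\epsilon^2)$.*

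**Proof:** Let $m_1=\max\{m_0,(2c_1/\epsilon)^2\}$. If $m\le m_1$, output the greedy file. The reader computes all depths and answers in time $O(m)=O(1/\epsilon^2)$.

Otherwise apply Claim 3 with $L=\lfloor\epsilon m/c_1\rfloor\ge\sqrt m$. Then $m_1<M\le(1+\epsilon)m$, so the reader can tell the two cases apart. Choose $s=\Theta(1/\epsilon)$ large enough that the index fits in $L$ words.

Given $\ell$, a predecessor query leaves $s$ candidate phrases. The depth of each is found in time $O(s)$ by walking to a sampled node or the root. This identifies the phrase containing position $\ell$, and the depth $d$ of the required ancestor, in time $O(\log\log n+s^2)$. The reader walks up from this phrase until it reaches depth $d$ or a sampled node. In the latter case a level-ancestor query leads to depth $s\lceil d/s\rceil$, and fewer than $s$ further steps finish the search. ∎

## 5 Lower Bounds for Compatible Schemes

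All three lower bounds use one family of strings. These strings interleave the prefixes of $k$ long words. Concatenations of prefixes are standard examples for LZ78, and are central in [10]. As in the lower bound of [7], access is made hard by a well-hidden change that shifts later symbols. The additional task here is to control every legal file for the string.

### 5.1 The Hard Strings

Fix integers $k\ge2$ and $N,Z\ge1$. Let
$$h=2k+4,\qquad g=\lceil9k\sqrt Z\rceil,\qquad\gamma(a,i)=k(i+1)+a.$$
For each *type* $a\in\{1,\dots,k\}$ define
$$R_a=\underbrace{11\,0^{2a}\,1010\cdots10}_{F\text{ symbols}}\;1\,0^{\gamma(a,1)}\,1\,0^{\gamma(a,2)}\cdots,$$
where the even number $F$ is specified below. The numbers $\gamma(a,i)$, for $i\ge1$, are all distinct and exceed $2k$. For $h\le j\le F$ we have $R_a[j]=j\bmod2$.

Write $(a,j)$ for the prefix $R_a[1,\dots,j]$. The *head* of type $a$ is $R_a[1,\dots,h]$. Different types have different heads.

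The string $x$ starts with a *preamble* that lists the distinct prefixes of length $1,\dots,h-1$ of all the $R_a$, in order of length. It continues with $(1,h),\dots,(k,h)$, and then with a sequence of *steps*. The *height* of a type is the length of its latest prefix in $x$. A step of type $a$ at height $j$ appends $(a,j+1)$. Each appended prefix is new and extends an earlier one, or the empty string, by one symbol. These prefixes are therefore exactly the blocks of $x$. We call those after the preamble *main blocks*.

There is one *stage* for each pair of types $a<b$. At its start all types have the same even height $J$. A *unit* is a sequence of four steps. The stage has three parts, whose parameters $U$ and $T$ may depend on $J$.

1. *Padding:* $U$ units $aabb$.
2. *Test:* $T$ rounds of $2N$ units each. Round $r$ is determined by $z_r\in\{0,\dots,N\}$. If $z_r=0$, all its units are $aabb$. If $z_r=i>0$, unit $i$ is changed to $aaaa$ and unit $N+i$ to $bbbb$.
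3. Steps of the other types, in a fixed order, that bring them to the height $J+2U+4NT$ now held by $a$ and $b$.

Let $J^*$ be the common height after the last stage, and set $F=J^*+2g+4$. The string ends with $2g+4+Z$ consecutive steps of each type in turn. The blocks $(a,F+1),\dots,(a,F+Z)$ form the *tail* of type $a$.

The set of blocks in a round does not depend on $z_r$. Hence neither do $n$, $m$, or the positions at which rounds begin. Also $kZ\le m\le k(F+Z)$.

We use two properties of $x$.

**(P1)** *A substring that ends in $0$ and does not contain $11$ avoids the first symbol of every block, and so lies inside one block.* Indeed, the first symbol of every block is a $1$ that is followed in $x$ by another $1$.

**(P2)** *The head of type $a$ occurs only at the beginnings of main blocks of type $a$.* The string $110$ occurs only at beginnings of blocks, since a $11$ that straddles a boundary is followed by a third $1$. Applying (P1) to the head without its first symbol shows that the whole head lies in that block.

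### 5.2 The Cost of Leaving the Greedy Parse

Fix any legal file for $x$. A *cut* is the last position of a phrase. We say that a block *is a phrase* if some phrase occupies exactly its positions. Type $a$ is *intact* if the block $(a,F)$ is a phrase. A main block has *overhang* $u$ if its head lies inside one phrase, and $u$ is the part of that phrase preceding the block.

**Claim 4.**

1. *If a phrase contains the first $d\ge h$ symbols of the main block $(a,j)$, then all but at most $j-d$ of the blocks $(a,h),\dots,(a,j)$ have the same overhang as $(a,j)$.*
2. *Every main block contains a cut.*
3. *If the main block $(a,j)$ is a phrase, then so are $(a,h),\dots,(a,j)$, and each is the parent of the next.*

**Proof:** Let $u$ be the overhang of $(a,j)$. The given phrase has the ancestors $uR_a[1,\dots,i]$ for $h\le i\le d$, where the last may be the phrase itself. They occupy disjoint parts of $x$, in increasing order of $i$. Each contains the head of type $a$ immediately after $u$. By (P2) we obtain $d-h+1$ different blocks with overhang $u$ among the $j-h+1$ blocks $(a,h),\dots,(a,j)$. This proves item 1.

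If $(a,j)$ has no cut, some phrase contains the whole block and a further symbol. Taking $d=j$ gives $j-h+1$ proper ancestors, and hence $j-h+1$ main blocks of type $a$ before $(a,j)$. There are only $j-h$. This proves item 2.

For item 3, $u$ is empty and $d=j$. The $j-h+1$ ancestors begin at the $j-h+1$ blocks, in order. The ancestor of length $i$ therefore coincides with $(a,i)$. ∎

**Claim 5.** *If type $a$ is not intact, its tail contains at least $2Z-2g$ cuts.*

**Proof:** Let $y_1<y_2<\cdots$ be the positions of the ones of $R_a$ after position $F$. Since $y_i-F>(i-1)^2$, at most $1+\sqrt Z$ of them are at most $F+Z$. Call $j\in\{F+1,\dots,F+Z\}$ *exceptional* if $R_a[j]=1$ or $j<y_2$. There are at most $1+\sqrt Z+3k\le g$ exceptional values.

Suppose $j$ is not exceptional. Choose $i\ge1$ with $y_{i+1}<j<y_{i+2}$, and let $W=R_a[y_i,\dots,j]$. Then $i\le\sqrt Z$, and so
$$|W|\le2+2k(\sqrt Z+3)\le g.$$
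By (P1), every occurrence of $W$ lies inside a block. Its prefix $10^{\gamma(a,i)}1$ occurs only once in $R_1,\dots,R_k$. Hence the first occurrence of $W$ in $x$ is at the end of $(a,j)$. No phrase can contain this occurrence and a further symbol, since its parent would contain an earlier occurrence. Thus one of the last $g$ positions of $(a,j)$ is a cut.

Call a non-exceptional $j$ *cheap* if $(a,j)$ contains only one cut. That cut is at an offset $d>j-g\ge h$. By Claim 4(1), fewer than $g$ of the blocks $(a,h),\dots,(a,j)$ fail to have the overhang $u$ of $(a,j)$.

The $2g+4$ blocks just before the tail are consecutive blocks of type $a$, and their last symbols alternate. So each of the symbols $0$ and $1$ immediately precedes more than $g$ of them. It follows that $u$ is empty. If $d=j$, the block $(a,j)$ would be a phrase, and $a$ would be intact by Claim 4(3). Hence $d<j$, and no phrase starts at the beginning of the block after $(a,j)$.

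Now let $j^*$ be the largest cheap value. Every smaller cheap $j$ gives a block $(a,j+1)$, with $j+1\le j^*$, that does not have empty overhang. By the argument above applied to $j^*$, there are fewer than $g$ such blocks. So at most $g$ values are cheap.

All tail blocks have a cut by Claim 4(2), and all but at most $2g$ have two or more. ∎

The preamble has fewer than $kh$ blocks. By Claims 4 and 5, a file in which $\nu$ types are not intact therefore has
$$M\ge m-kh+\nu(Z-2g)\tag{1}$$
codewords.

**Claim 6.** *Let $0<\delta<1$ and $k=\lceil3/\delta\rceil$. Suppose that $F\le Z/k$ and that $Z$ is sufficiently large in terms of $k$. Then every legal file for $x$ with at most $(2-\delta)m$ codewords has two intact types.*

**Proof:** We have $m\le(k+1)Z$ and, for large $Z$, also $Z\ge2kg+kh$. If $\nu\ge k-1$, then (1) gives
$$M\ge m+(k-2)Z\ge\Big(2-\frac3{k+1}\Big)m>(2-\delta)m.\qquad\blacksquare$$

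### 5.3 Two Intact Types Make Access Hard

From now on the $z_r$ are independent. Each is $0$ with probability $1/2$, and is otherwise uniform in $\{1,\dots,N\}$. A *question* asks whether $z_r=i$, for some $r$ and some $i\ge1$.

**Claim 7.** *Let $B_1,\dots,B_T$ be randomized algorithms that each ask at most $N/100$ questions. Call $z=(z_1,\dots,z_T)$ good if, for every $r$, algorithm $B_r$ correctly decides whether $z_r=0$ with probability at least $2/3$. Then $\Pr[z\text{ is good}]\le6e^{-T/100}$.*

**Proof:** Run all the algorithms, and call the run a success if at least $0.6T$ answers are correct. For good $z$, Markov's inequality gives success probability at least $1/6$. It suffices to show that for every fixing of the coins, the success probability over $z$ is at most $e^{-T/100}$.

With the coins fixed, the run is a decision tree of depth $D\le TN/100$. We may assume that it repeats no question. Write $z_r=\sigma_ri_r$, where the $\sigma_r\in\{0,1\}$ and $i_r\in\{1,\dots,N\}$ are independent and uniform.

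At most $\binom Dv$ leaves have exactly $v$ positive answers on their path. Reaching such a leaf requires $v$ of the variables $i_r$ to take prescribed values. Success at that leaf also requires $\sigma$ to agree with a fixed vector in at least $0.6T$ places. By Hoeffding's inequality the latter event has probability at most $e^{-T/50}$, and it is independent of the $i_r$. The success probability is thus at most
$$\sum_v\binom DvN^{-v}e^{-T/50}\le e^{D/N-T/50}\le e^{-T/100}.\qquad\blacksquare$$

Consider the test of the stage for $a,b$, and fix the part of $x$ before it. Call a legal file $C'$ for this part *admissible* if the latest blocks of types $a$ and $b$ are phrases in it. Given $C'$, let $C(z)$ be the list of $8NT$ codewords that makes each block of the test a phrase, whose parent is the preceding block of the same type. By Claim 4(3), every file for $x$ in which $a$ and $b$ are intact begins with $C'C(z)$ for some admissible $C'$.

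Let $\ell_r$ be the position in $x$ that the second symbol of unit $N+1$ of round $r$ has when $z_r=0$.

**Claim 8.** *Fix an admissible $C'$, a possibly empty list of codewords $C''$, and a reader that makes at most $N/300$ queries. Consider the event that, for every $r$, the reader run on $C'C(z)C''$ returns $x[\ell_r]$ with probability at least $2/3$. Its probability over $z$ is at most $6e^{-T/100}$.*

**Proof:** We first show that $x[\ell_r]$ reveals whether $z_r=0$. If $z_r=0$, it is the second symbol of a block, which is $1$. In this case both types have the same height $j$ after the first $N$ units of the round.

If $z_r>0$, these $N$ units contain $(a,j+1)$ and $(a,j+2)$ in place of $(b,j-1)$ and $(b,j)$. They are therefore longer by four symbols, and $\ell_r$ is two positions before the end of unit $N$. Every unit ends with a block of even length between $h+2$ and $F$. Hence $x[\ell_r]=0$.

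Next we simulate a query to $C(z)$ by three questions. The symbols stored in its codewords alternate $1,0,1,0,\dots$, regardless of $z$. No two consecutive units both lack type $a$, or both lack type $b$. So the parent of a codeword lies in its own unit, in one of the two preceding units, or at a known place in $C'$. Each unit is determined by one question.

The number of codewords does not depend on $z$. Running the reader on position $\ell_r$ thus gives an algorithm $B_r$ with at most $N/100$ questions, and Claim 7 applies. ∎

### 5.4 The Lower Bounds

In the online case, the padding forces the encoder to commit to $C'$ before it sees the test.

**Theorem 3.** *For every $0<\delta<1$ and every $\Lambda$ there is $c>0$ such that the following holds for infinitely many $m$. There is a distribution over binary strings with $m$ blocks and a common length $n=\Theta(m^2)$ such that, for every $\Lambda$-delayed compatible encoder, possibly randomized, and every reader making at most $cm$ queries,*
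$$\Pr\big[\text{the file has at most }(2-\delta)m\text{ codewords and the reader handles all its prefixes}\big]\le\delta.$$
*In particular, every $(2-\delta)$-competitive compatible online scheme has worst-case access time $\Omega(m)$.*

**Proof:** Let $k=\lceil3/\delta\rceil$, and choose a constant $T$ with $6k^2e^{-T/100}\le\delta$. In a stage that starts at height $J$, use $U=\Lambda kJ$. The stage ends at height $(1+2\Lambda k)J+4NT$. Hence $J^*\le c_2N$ for an integer $c_2$ that depends only on $\delta$ and $\Lambda$.

Set $Z=2kc_2N$. For large $N$ we have $F\le Z/k$, so Claim 6 applies. Moreover $m=\Theta(N)$ and $n=\Theta(m^2)$. Choose $c$ so that $cm\le N/300$.

Consider the stage for $a,b$. Fix the encoder's coins and all earlier tests. The part of $x$ before the stage has length $t\le kJ^2$, and the padding is longer than $UJ\ge\Lambda t$. So the encoder outputs codewords for the first $t$ symbols before receiving any symbol of the test.

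If $a$ and $b$ are intact in the final file, then a phrase ends at position $t$, and the codewords of the padding are forced by Claim 4(3). There is thus at most one possibility for $C'$, and it does not depend on this test or on later ones. Apply Claim 8 with $C''$ empty. The probability that $a$ and $b$ are intact and the reader handles all prefixes is at most $6e^{-T/100}$.

By Claim 6, a file with at most $(2-\delta)m$ codewords has an intact pair. A union bound over the pairs completes the proof. ∎

An encoder that knows the future can store information about a test in an earlier part of the file. To defeat it, we make each test much longer than everything before it.

**Theorem 4.** *For every $0<\delta<1$ there is $\eta>0$ such that the following holds for infinitely many $m$. For every reader making at most $m^\eta$ queries, there is a binary string with $m$ blocks for which every legal file with at most $(2-\delta)m$ codewords has a prefix that the reader does not handle.*

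**Proof:** Let $k=\lceil3/\delta\rceil$, let $q$ be a large integer, and set $N=300q$. In a stage that starts at height $J$, use $U=0$ and $T=100(k^2J^4+2)$. The stage ends at height $O(k^2qJ^4)$. Hence $J^*\le q^\kappa$ for an integer $\kappa$ that depends only on $k$. Set $Z=2kq^\kappa$ and $\eta=1/(2\kappa)$. For large $q$, Claim 6 applies and $m^\eta\le q$.

We fix the tests one at a time. The part of $x$ before a test has length $t\le kJ^2$. Choosing its cuts and then its pointers shows that it has at most $(2t)^t\le e^{t^2}$ legal files. Since
$$e^{t^2}\cdot6e^{-T/100}\le6e^{-2}<1,$$
Claim 8 and a union bound give a value of $z$ such that the reader handles $C'C(z)$ for no admissible $C'$.

For the resulting string, every file with an intact pair has a prefix that the reader does not handle. Claim 6 finishes the proof. ∎

When only the complete file has to be accessible, the encoder can also use the codewords after the test, as it does in Theorem 2. The next theorem limits what a given number of extra codewords can achieve.

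**Theorem 5.** *There is $c>0$ such that the following holds for all integers $q,\Delta\ge1$ and $\mu\ge2$ with $q\Delta\log\mu\le c\mu$. For every reader making at most $q$ queries, there is a binary string with $m$ blocks, $\mu/4\le m\le\mu$, for which the reader handles no legal file with at most $m+\Delta$ codewords. Consequently, every $(1+\epsilon)$-competitive compatible scheme needs $\Omega(\min\{1/\epsilon,m\}/\log m)$ queries in the worst case.*

**Proof:** Take $k=2$, so that there is one stage, and let $U=0$. Choose $Z=O(\Delta)$ with $Z-2g-2h>\Delta$. By (1), both types are intact in every file with at most $m+\Delta$ codewords.

Let $T=\lceil c_3\Delta\log\mu\rceil$ for a constant $c_3$ chosen below, and let $N=\lfloor\mu/(16T)\rfloor$. There are $8NT$ blocks in the test and $O(\Delta)$ outside it. If $c$ is small enough in terms of $c_3$, then $N\ge300q$ and $\mu/4\le m\le\mu$.

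Every file under consideration has the form $C'C(z)C''$, where $C'$ and $C''$ together have $O(\Delta)$ codewords. Each codeword has at most $4\mu$ possible values. The pair $(C',C'')$ therefore belongs to a set of size $2^{O(\Delta\log\mu)}$ that does not depend on $z$, and the constant in this exponent does not depend on $c_3$. For large $c_3$, Claim 8 and a union bound give a value of $z$ on which the reader fails for every such pair.

For the last assertion take $\Delta=\max\{1,\lceil\epsilon\mu\rceil\}$. ∎
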